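\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Po}{P_{out}}

\begin{document}

\title{Jamming without Feedback over Correlated Rayleigh MIMO-OFDM Channels:
White Equilibria for Regular High-Diversity Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the outage game between a fixed-rate transmitter and an unfaded Gaussian jammer
over a slow Rayleigh fading MIMO-OFDM channel known only to the receiver. The taps are
independent and spatially white, so the subcarriers are in general correlated. Both
players choose covariance matrices. We call a choice \emph{white} if it is a multiple of
the identity over all subcarriers and antennas.

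We first prove, for every system size and rate, that the outage probability is log-concave
along geometric means of noise covariances. It follows that white noise is the worst
jamming against a white transmitter.

We then consider \emph{regular} systems: one constant $B$ bounds the peak-to-average ratio
of the delay profile, and the antenna ratio and the rate per antenna lie in $[1/B,B]$.
Once the diversity order exceeds a threshold depending only on $B$, every Nash equilibrium
under average power constraints is exactly white for both players and uses finitely many
power levels. This holds for all numbers of subcarriers and all positive noise levels and
power budgets. For the same systems, white signaling uniquely minimizes outage under a
short-term constraint in white noise whenever its outage probability is at most $0.99$.
The threshold is not computed.
\end{abstract}

\section{Introduction}

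A jammer facing a multi-carrier link can concentrate its power on some codewords, on some
subcarriers, or in some spatial directions. The transmitter has the same three options.
A designer needs to know which of them matter.

Amariucai, Wei and Kannan \cite{awk} posed this question for parallel slow fading
channels, as a model of OFDM, with the outage probability as the payoff. Their work builds
on the fast fading game of \cite{aw}, the unfaded game of \cite{hn}, and power control
without a jammer \cite{ctb}. When channel state information (CSI) is not fed back, they
formulated the game for $M$ subchannels but analyzed only $M=1$, since the payoff is an
intractable convolution. In an actual OFDM system the subcarriers are correlated, and even
that expression is lost. This paper treats the correlated problem, with multiple antennas.

A codeword spans one frame of $M$ subcarriers. There are $n_t$ transmit and $n_r$ receive
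antennas. We use the standard tap model (see, e.g., \cite{bgp}):
\begin{equation}\label{model}
H_m=\sum_{l=1}^{L}\sqrt{\rho_l/n_t}\;G_l\,e^{-2\pi i\,mk_l/M},\qquad 0\le m\le M-1 .
\end{equation}
The integer delays $k_l$ are distinct modulo $M$, and the tap powers $\rho_l>0$ sum to one.
The $n_r\times n_t$ matrices $G_l$ have independent $\mathcal{CN}(0,1)$ entries. We collect
these in a vector $g\in\mathbb{C}^d$, and call
\[
d=L\,n_tn_r
\]
the diversity order. Single antennas with $L=M$ and $\rho_l=1/M$ give the Rayleigh case of
\cite{awk}. As in that paper, the codebook is Gaussian, and the jammer adds independent
Gaussian noise that does not fade. Only the receiver knows $g$. We use the following
notation.

\begin{itemize}
\item $H$ is the block diagonal matrix with blocks $H_m$, and $\tau(X)=\tr X/(Mn_t)$.
\item The transmitter picks a block diagonal covariance $Q\succeq0$, with power
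$P_M=\tau(Q)$.
\item The jammer picks a block diagonal covariance $J\succeq0$, with power
$J_M=\tr J/(Mn_r)$. The total noise covariance is $N=\sigma^2\Id+J$, where $\sigma^2>0$.
\item For a rate $R>0$, in nats per subcarrier and transmit antenna,
\[
\mathcal{I}(Q,N)=\tau\log\big(\Id+Q^{1/2}H^*N^{-1}HQ^{1/2}\big),\qquad
\Po(Q,N)=\Pr\{\mathcal{I}(Q,N)<R\}.
\]
\item A covariance is \emph{white} if it is a multiple of $\Id$, possibly zero.
\item For $B\ge1$, the system is \emph{$B$-regular} if
\begin{equation}\label{regular}
L\max_l\rho_l\le B,\qquad 1/B\le n_r/n_t\le B,\qquad 1/B\le R\le B .
\end{equation}
\end{itemize}

When the payoff is mutual information, games of this kind are convex-concave
\cite{dc,kbs}, and symmetry leads to white strategies. Outage has no such structure.
Without a jammer, Telatar \cite{telatar} conjectured that the best covariance for a flat
fading channel is uniform on a subset of the antennas. This is true for one receive
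antenna \cite{aht}, while \cite{lyg} gives a $2\times2$ counterexample. A related
conjecture on goodput per unit power appears in \cite{bl}. On the jammer's side,
full-band noise is classically the worst case for uncoded frequency hopping in Rayleigh
fading \cite{sosl}. We know of no earlier exact solution of the outage game for correlated
subcarriers.

Our results are the following.
\begin{itemize}
\item For any circularly symmetric Gaussian channel, $\Po$ is log-concave along geometric
means of noise covariances (Theorem~\ref{thm_lc}). For every system (\ref{model}), white
noise is therefore worst against a white transmitter (Theorem~\ref{thm_jx}).
\item For $B$-regular systems with $d\ge d_0(B)$, every non-white transmit covariance can
be replaced by a white one of random power. The replacement uses less power on average,
and it is at least as good at every white noise level (Theorem~\ref{thm_tx}). Some
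restriction on the system is needed for this (Proposition~\ref{prop_ex}).
\item For these systems the short-term game has a unique, white equilibrium whenever the
white outage probability is at most $0.99$ (Theorem~\ref{thm_st}). The equilibria of the
long-term game are exactly those of a scalar game, for all positive budgets
(Theorem~\ref{thm_lt}).
\end{itemize}

The law of large numbers alone shows only that white signals are nearly optimal. Exact
optimality must exclude arbitrarily small deviations, also at noise levels where outage is
arbitrarily rare. Log-concavity is what lets us handle those levels.

The main outside tool is Berndtsson's complex version of Pr\'ekopa's theorem
\cite{b98,b06}. The idea of using it to obtain log-concavity under geometric interpolation
comes from convex geometry \cite{ce,cfm,rotem}.

Section~\ref{sec_frame} treats the allocation of power within a frame.
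Sections~\ref{sec_st} and~\ref{sec_lt} treat the two games, and Section~\ref{sec_end}
concludes. The longer proofs are in the appendices.

\section{CSI at the Receiver Only. Power Allocation within a Frame}\label{sec_frame}

Along a ray in $g$, the function $\mathcal{I}$ is either strictly increasing or
identically zero. Hence $\Pr\{\mathcal{I}=R\}=0$, and $\Po$ is continuous in $(Q,N)$.
It is also positive, because small $g$ causes outage.

\subsection{The Jammer's Allocation}

For positive definite $N_0,N_1$, put
\[
S=\log\big(N_0^{-1/2}N_1N_0^{-1/2}\big),\qquad N_s=N_0^{1/2}e^{sS}N_0^{1/2}.
\]
The matrix $N_{1/2}$ is the geometric mean of $N_0$ and $N_1$. It is monotone in both
arguments, has determinant $(\det N_0\det N_1)^{1/2}$, and satisfies
$N_{1/2}\preceq(N_0+N_1)/2$, with equality only if $N_0=N_1$ \cite{bhatia}.

\begin{thm}\label{thm_lc}
Let $H$ be any complex-linear function of a standard complex Gaussian vector $g$. For all
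$R>0$, $Q\succeq0$ and $N_0,N_1\succ0$, the function $s\mapsto\log\Po(Q,N_s)$ is concave
on $\mathbb{R}$.
\end{thm}

\begin{IEEEproof}
We use the following case of Berndtsson's theorem \cite{b98,b06}. Let $\varphi$ be
continuous and plurisubharmonic on $\mathbb{C}\times\mathbb{C}^d$, with
$\varphi(z,e^{i\vartheta}g)=\varphi(z,g)$ for real $\vartheta$ and with
$e^{-\varphi(z,\cdot)}$ integrable. Then $z\mapsto-\log\int e^{-\varphi(z,g)}dg$ is
subharmonic.

The matrix $Z=e^{-zS/2}N_0^{-1/2}H(g)Q^{1/2}$ is holomorphic in $(z,g)$. By the
Cauchy--Binet formula, $\det(\Id+Z^*Z)$ is one plus the sum of the squared moduli of all
minors of $Z$. Thus
\[
\mathcal{I}(Q,N_{\operatorname{Re}z})=\tau\log(\Id+Z^*Z)
\]
is plurisubharmonic in $(z,g)$. Apply the quoted theorem to
\[
\varphi_k(z,g)=|g|^2+k\max\{\mathcal{I}(Q,N_{\operatorname{Re}z})-R,\,0\}.
\]
The resulting subharmonic function depends only on $s=\operatorname{Re}z$, so it is convex
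in $s$. As $k\to\infty$ it converges to $-\log(\pi^d\Po(Q,N_s))$.
\end{IEEEproof}

\begin{thm}\label{thm_jx}
Take any system (\ref{model}), any $R>0$ and any white $Q$. Given $J$, define $j$ by
$\sigma^2+j=\det(\sigma^2\Id+J)^{1/(Mn_r)}$. Then
\[
\Po(Q,\sigma^2\Id+J)\le\Po\big(Q,(\sigma^2+j)\Id\big).
\]
Moreover $0\le j\le J_M$, and $j<J_M$ unless $J$ is white.
\end{thm}

\begin{IEEEproof}
Let $N=\sigma^2\Id+J$. Let $\mathcal{K}$ be the set of block diagonal $N'$ with
$\det N'=\det N$ and $\lambda_{\min}(N)\Id\preceq N'\preceq\lambda_{\max}(N)\Id$. This set
is compact and closed under geometric means. Among the maximizers of $\Po(Q,\cdot)$ on
$\mathcal{K}$, choose one of least trace. It is unique: by Theorem~\ref{thm_lc}, the
geometric mean of two distinct choices would be a maximizer of smaller trace.

For any cyclic shift $k$ and unitary $U$, the family $(UH_{m+k})_m$ has the same law as
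$(H_m)_m$. So the maps $(N'_m)\mapsto(U^*N'_{m+k}U)$ preserve $\mathcal{K}$, the trace and
$\Po(Q,\cdot)$. They must fix the chosen maximizer. It is therefore white, and its
determinant identifies it as $(\sigma^2+j)\Id$. The last claim follows from $J\succeq0$
and the inequality of arithmetic and geometric means.
\end{IEEEproof}

\subsection{The Transmitter's Allocation}

For $Q\ne0$, let $W(Q,g)$ be the white noise level that the frame can just tolerate, that
is, the solution $x$ of $\mathcal{I}(Q,x\Id)=R$. It is almost surely defined and positive,
and it is homogeneous of degree two in $g$. Put
\[
O_Q(t)=\Po(Q,e^t\Id)=\Pr\{W(Q,g)<e^t\},\qquad O=O_{\Id},\qquad f=O' .
\]
Write $\log W(\Id,g)=\eta+a$, where $\eta=\log(|g|^2/d)$. The variable $a$ depends only on
the direction of $g$, so it is independent of $\eta$. The density of $\eta$ is
\begin{equation}\label{qdef}
q(u)=q(0)\,e^{-d(e^u-1-u)},\qquad q(0)=d^de^{-d}/\Gamma(d).
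\end{equation}
Let $\Phi$ be its distribution function. Then $O(t)=\E\Phi(t-a)$ and $f(t)=\E q(t-a)$.
Since $q(u)e^{-du}$ decreases, we have $q\le d\,\Phi$. Together with
Theorem~\ref{thm_lc}, this gives
\begin{equation}\label{basic}
0<f\le d\,O,\qquad \log O\ \text{is concave}.
\end{equation}

When $\tau(Q)=1$, we measure the distance from $Q$ to $\Id$ by
\[
D=\tau\big((Q-\Id)^2(Q+\Id)^{-1}\big)\in[0,2].
\]
The following estimate is proved in Appendix~\ref{app_main}.

\begin{prop}\label{prop_main}
For every $B\ge1$ there is $d_0(B)\ge50$ with the following property. Take any $B$-regular
system with $d\ge d_0(B)$, and let $r=d^{-0.47}$. Then there is $t_0$ such that
$O(t_0-r)\le0.001$, $O(t_0+r)\ge0.999$, and
\begin{equation}\label{mainest}
O_Q(t)-O(t)\ \ge\ D\left[d^{-5}f(t)-d^{-6}e^{-2(t-t_0)}\,\mathbf{1}\{t>t_0+r\}\right]
\end{equation}
for all real $t$ and all $Q$ with $\tau(Q)=1$.
\end{prop}

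A non-white covariance can thus gain only when the noise is overwhelming. An occasional
burst of white power recovers that gain.

\begin{thm}\label{thm_tx}
Let the system be $B$-regular with $d\ge d_0(B)$. For every non-white $Q$ of power $p$
there is a positive random variable $T$ with $\E T<1$ such that
\[
\E\,\Po(Tp\,\Id,x\Id)\le\Po(Q,x\Id)\qquad\text{for all }x>0 .
\]
\end{thm}

\begin{IEEEproof}
By scaling, assume $p=1$. Put $\epsilon=Dd^{-5}/6>0$. Let $\Pr\{T'>x\}=x^{-2}$ for
$x\ge1$, so that $\E T'=2$. Take $T=1-2\epsilon$ with probability $1-\epsilon$, and $T=T'$
otherwise. Then $\E T=1-\epsilon+2\epsilon^2<1$, and
\[
\E\,O(t-\log T)-O(t)\le\big[O(t+3\epsilon)-O(t)\big]
-\epsilon\big[O(t)-\E\,O(t-\log T')\big].
\]
By (\ref{basic}), $O(t+3\epsilon)\le O(t)\exp(3\epsilon f(t)/O(t))$, and the exponent is at
most one. So the first bracket is at most $6\epsilon f(t)=Dd^{-5}f(t)$.

The second bracket is nonnegative. For $t>t_0+r$ it is at least
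\[
\Pr\{\log T'\ge t-t_0+r\}\,\big[O(t_0+r)-O(t_0-r)\big]
\ge0.998\,e^{-2}e^{-2(t-t_0)}\ge\frac6d\,e^{-2(t-t_0)} .
\]
Comparison with (\ref{mainest}) gives $\E\,O(t-\log T)\le O_Q(t)$ for all $t$.
\end{IEEEproof}

\vspace*{4pt}
{\bf\emph{Particular case: $M=L=2$}}
\vspace*{4pt}

Unlike Theorem~\ref{thm_jx}, Theorem~\ref{thm_tx} cannot hold for all systems and rates.
Appendix~\ref{app_ex} proves the following.

\begin{prop}\label{prop_ex}
Let $M=L=2$, $n_t=n_r=1$ and $\rho_1>\rho_2$. There is $Q$ with $\tau(Q)=1$ such that, for
all small enough $R$, no $T\ge0$ with $\E T\le1$ satisfies
$\E\,\Po(T\Id,x\Id)\le\Po(Q,x\Id)$ for all $x>0$.
\end{prop}

\section{CSI at the Receiver Only. Jamming Game with Short-Term Power Constraints}
\label{sec_st}

Here $P_M\le\mathcal{P}$ and $J_M\le\mathcal{J}$ in every frame. The transmitter minimizes
the outage probability and the jammer maximizes it.

\begin{thm}\label{thm_st}
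Let the system be $B$-regular with $d\ge d_0(B)$. Let $\mathcal{P}>0$ and
$\mathcal{J}\ge0$ satisfy $\Po(\mathcal{P}\Id,(\sigma^2+\mathcal{J})\Id)\le0.99$. Then each
of $Q=\mathcal{P}\Id$ and $J=\mathcal{J}\Id$ is the unique best response to the other. They
form the unique Nash equilibrium.
\end{thm}

\begin{IEEEproof}
The jammer's part follows from Theorem~\ref{thm_jx} and $f>0$. For the transmitter, let
$t=\log((\sigma^2+\mathcal{J})/\mathcal{P})$. The hypothesis gives $t<t_0+r$. Scaling a
non-white $Q$ up to power $\mathcal{P}$ does not increase its outage, and by
(\ref{mainest}) the result is still strictly worse than $\mathcal{P}\Id$. A white signal of
lower power is strictly worse because $f>0$. Uniqueness follows because the equilibrium
strategies of a zero-sum game are interchangeable.
\end{IEEEproof}

With $\mathcal{J}=0$, this solves Telatar's outage minimization problem for these
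frequency-selective systems in the stated range of outage probabilities.

\section{CSI at the Receiver Only. Jamming Game with Long-Term Power Constraints:
Mixed Strategies}\label{sec_lt}

Now the players draw $Q$ and $J$ independently of each other and of $g$. The game is
\begin{equation}\label{full}
\min_{\E P_M\le\mathcal{P}}\ \max_{\E J_M\le\mathcal{J}}\ \E\,\Po(Q,\sigma^2\Id+J),
\end{equation}
where the optimization is over the laws of $Q$ and $J$. Restricting it to $Q=p\Id$ and
$J=j\Id$ gives the scalar game
\begin{equation}\label{scalar}
\min_{\E p\le\mathcal{P}}\ \max_{\E j\le\mathcal{J}}\
\E\,O\!\left(\log\frac{\sigma^2+j}{p}\right),
\end{equation}
whose payoff is one at $p=0$.

\begin{thm}\label{thm_lt}
Let $\sigma^2,\mathcal{P},\mathcal{J}>0$.

(I) For every system (\ref{model}) and every $R>0$, the scalar game has a Nash equilibrium.
In each of its equilibria both players use finitely many power levels, and no jamming
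strategy in (\ref{full}) raises the outage probability above the scalar value.

(II) If the system is $B$-regular and $d\ge d_0(B)$, the Nash equilibria of (\ref{full})
are exactly those of (\ref{scalar}).
\end{thm}

\begin{IEEEproof}
(I) The two sets of laws in (\ref{scalar}) are convex and weakly compact. The payoff is
bounded and continuous on $[0,\infty)^2$. So an equilibrium exists by Sion's minimax
theorem \cite{sion}. Let $(\alpha,\beta)$ be any equilibrium. By Theorem~\ref{thm_jx},
$\beta$ is a best response to $\alpha$ among all jamming strategies.

Let $A(p)$ be the outage probability of $p\Id$ against $\beta$. With
$\chi(g)=\beta\{j:W(\Id,g)<\sigma^2+j\}$,
\[
A(p)=\int\chi(g)\,(\pi p)^{-d}e^{-|g|^2/p}\,dg ,
\]
so $A$ is real analytic on $(0,\infty)$. The least outage against $\beta$ is convex and
nonincreasing in the budget. A subgradient at $\mathcal{P}$ gives $\lambda\ge0$ such that
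$\alpha$ is concentrated on the minimizers of $A(p)+\lambda p$. Since $A$ is strictly
decreasing, $\lambda>0$.

The bound $W(\Id,g)\le\tau(H^*H)/R$ shows that $1-A(p)=o(p)$ as $p\to0$. Hence small
positive $p$ are worse than $p=0$, and so are large $p$. The positive minimizers thus lie
in a compact subset of $(0,\infty)$, and by analyticity they are finite in number.

Since $\alpha$ is a best response, it is not concentrated at zero. So the jammer's payoff
is strictly increasing in $j$, and its multiplier is positive. The same change of variables
shows that this payoff is analytic in $\sigma^2+j>0$. The jammer's Lagrangian therefore
has finitely many maximizers on $[0,\infty)$.

(II) Given any transmitter strategy, replace each non-white $Q$ as in
Theorem~\ref{thm_tx}. The law of $T$ constructed there depends measurably on $Q$. The
replacement increases neither the average power nor the outage against $\beta$. So
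$(\alpha,\beta)$ is an equilibrium of (\ref{full}).

Conversely, let $(\alpha',\beta')$ be an equilibrium of (\ref{full}). By
interchangeability, $\alpha'$ is a best response to $\beta$. If $\alpha'$ gave positive
mass to non-white matrices, the replacement would save a positive amount of average power.
Adding that amount to every frame would strictly reduce the outage, a contradiction. The
same argument, with Theorem~\ref{thm_jx} and $\alpha$, shows that $\beta'$ is white. Thus
$(\alpha',\beta')$ is an equilibrium of (\ref{scalar}).
\end{IEEEproof}

\section{Conclusions}\label{sec_end}

Against a white transmitter on the channel (\ref{model}), an uninformed Gaussian jammer
gains nothing from partial-band or directional attacks, at any size or rate. For regular
systems of high diversity order, neither player shapes its signal in frequency or space at
equilibrium. Only the variation of power between frames remains, and the channel enters
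the game only through the distribution function $O$.

We have not determined the equilibria of (\ref{full}) for small or irregular systems. Our
proof would give a very large value of $d_0(B)$. Proposition~\ref{prop_ex} shows that the
replacement used here can fail for small systems, although it does not exhibit a non-white
equilibrium.

\appendices

\section{Proof of Proposition \ref{prop_main}}\label{app_main}

The positive constants $c,C$ depend only on $B$ and may change from line to line. We take
$d$ large in terms of $B$. We write $\delta$ for a bound of the form $\exp(-cd^{0.1})$,
which absorbs fixed powers of $d$. We use three scales,
\[
u_1=d^{-0.49},\qquad r=d^{-0.47},\qquad v=d^{-0.45}.
\]
Fix $Q\ne\Id$ with $\tau(Q)=1$. The ratio $\xi=W(Q,g)/W(\Id,g)$ depends only on the
direction of $g$. With $u=t-a$ and the decreasing function $\psi_u(x)=\Phi(u-\log x)$,
\begin{equation}\label{diff}
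O_Q(t)-O(t)=\E\big[\psi_u(\xi)-\Phi(u)\big].
\end{equation}

\subsection{The Radial Variable}

From (\ref{qdef}) and Stirling's formula, $q\le C\sqrt d$ and $|q'|\le Cd$. Also
$q(x)\ge e^{-Cdx^2}$ for $|x|\le1$. The Chernoff bound gives
$\Pr\{|\eta|>x\}\le2e^{-cdx^2}$ for $0<x\le1$. Note that
\begin{equation}\label{psider}
\psi_u'(1)=-q(u),\qquad \psi_u''(x)=x^{-2}(q+q')(u-\log x).
\end{equation}

\begin{lemma}\label{lem_rad}
(i) For all $u$ and $x>0$, $\ \psi_u(x)\ge\Phi(u)-q(u)(x-1)-Cd(x-1)^2$.

(ii) If $|u'-u|\le d^{-2/3}$, then $q(u')+|q'(u')|\le Cd^{0.55}q(u)+\delta$ and
$q(u')\ge c\,q(u)-\delta$.

(iii) If $u\le-u_1$ and $0<x\le2d$, then
$\psi_u(x)\ge\Phi(u)+q(u)\big[1-x+(x-1)^2/(4d)\big]$.

(iv) If $u\ge1+\log(2d)$ and $0<x\le2d$, then $q(u)$ and $|\psi_u''(x)|$ are at most
$e^{-cd-2u}$.
\end{lemma}

\begin{IEEEproof}
(i) For $x\ge1/2$ use Taylor's formula and (\ref{psider}). For $x<1/2$ the right side is at
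most $\Phi(u)\le\psi_u(x)$.

(ii) If $|u|\le v$, then $|q'/q|\le Cdv=Cd^{0.55}$ between $u$ and $u'$, so $q$ changes by a
bounded factor. If $|u|>v$, then $|u'|\ge v/2$, and $q(u)$, $q(u')$, $|q'(u')|$ are all at
most $\delta$.

(iii) Let $\ell=\max\{\log x,-2\}$. We claim that
\[
\psi_u(x)\ge\Phi(u-\ell)\ge\Phi(u)-q(u)\ell .
\]
The first inequality is monotonicity. If $u-\ell\le0$, the second follows from the
convexity of $\Phi$ on $(-\infty,0]$. Otherwise $\Phi(u-\ell)\ge\Phi(0)$, which tends to
$1/2$, whereas $\Phi(u)+2q(u)\le e^{-cd^{0.02}}$. Now use the elementary bound
\begin{equation}\label{logineq}
x-1-\log x\ge\frac{(x-1)^2}{2\max\{1,x\}} ,
\end{equation}
which remains true with $\ell$ in place of $\log x$.

(iv) For $u'\ge1$, (\ref{qdef}) gives $e^{2u'}(q(u')+|q'(u')|)\le e^{-cd}$. Apply this with
$u'=u$ and with $u'=u-\log x$.
\end{IEEEproof}

\subsection{Symmetry and Pointwise Bounds}

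Put $\|X\|^2=\tau(X^*X)$. Parseval's identity gives
$\|H\|^2=n_t^{-2}\sum_l\rho_l\|G_l\|_F^2$. By (\ref{regular}) and the Cauchy--Schwarz
inequality, respectively,
\begin{equation}\label{norms}
\|H(g)\|\le B|g|/\sqrt d,\qquad \|H\|_{op}^2\le Ln_t\|H\|^2\le d\|H\|^2 .
\end{equation}
Define
\[
Y(x)=H^*H(x\Id+H^*H)^{-1},\qquad Y=Y(W(\Id,g)),\qquad y=\tau(Y)\le1 .
\]
For Hermitian $X$, let $|X|_Y=\|Y^{1/2}XY^{1/2}\|$. This is a seminorm, and
$|X|_Y\le\|X\|$.

Let $h=\|H\|^2/W(\Id,g)$. Then $h\ge R$, and (\ref{norms}) gives $y\ge h/(1+dh)$. Hence
\begin{equation}\label{apriori}
y\ge\frac1{2d},\qquad a\le3\log B .
\end{equation}

The maps $(H_m)\mapsto(H_{m+k}U)$, with $k$ a cyclic shift and $U$ unitary, act unitarily on
$g$. They preserve $W(\Id,g)$, $u$ and $y$. Write $\overline{\E}$ for the average over
uniform $k$ and Haar-distributed $U$. This average may be inserted inside any expectation,
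with $u$ and $y$ treated as constants.

\begin{lemma}\label{lem_sym}
For every fixed block diagonal Hermitian $X$,
\[
\overline{\E}\,\tau(YX)=y\,\tau(X),\qquad
\overline{\E}\,|X|_Y^2\ge\tfrac12y^2\|X\|^2 .
\]
The same holds with $Y(x)$ and $\tau(Y(x))$ in place of $Y$ and $y$, for fixed $x$.
\end{lemma}

\begin{IEEEproof}
The action sends $Y_m$ to $U^*Y_{m+k}U$, so $\overline{\E}\,Y=y\Id$.

For the second claim, let $n=n_t$. Take one block $X_m=\kappa\Id+X_0$ with $\tr X_0=0$, and
one block $Y'$ of $Y$, with eigenvalues $y_i$. In an eigenbasis of $Y'$, the diagonal
entries of $UX_0U^*$ have mean zero and mean square $\tr X_0^2/(n(n+1))$. The off-diagonal
entries have the larger mean square $\tr X_0^2/(n^2-1)$. Therefore
\[
\E_U\sum_{i,j}y_iy_j\big|(UX_mU^*)_{ij}\big|^2
\ge\kappa^2\sum_iy_i^2+\frac{(\tr Y')^2\tr X_0^2}{n(n+1)}
\ge\frac{(\tr Y')^2\tr X_m^2}{2n^2}.
\]
Divide by $n$, average over $m$ and $k$, and apply Jensen's inequality to $\tr Y'$.
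\end{IEEEproof}

Factoring the determinant at $x=W(\Id,g)$ gives, for any $Q'\succeq0$,
\begin{equation}\label{factor}
\mathcal{I}(Q',\xi x\Id)-R=\tau\log\big(\Id+Y^{1/2}(Q'/\xi-\Id)Y^{1/2}\big).
\end{equation}
The left side vanishes for $Q'=Q$. Put $\mu=\tau(Y(Q-\Id))/y$. Using
$\log(1+s)\le s$, the Cauchy--Schwarz bound $\tau|Q-\Id|\le\sqrt{2D}$, and
Lemma~\ref{lem_sym}, we get
\begin{equation}\label{linear}
\xi\le1+\mu\le1/y\le2d,\qquad \mu^2\le8d^2D,\qquad \overline{\E}\,\mu=0 .
\end{equation}

We also need a second-order gain. Since $\|Q\|_{op}$ may be of order $M$, we truncate. For
$K\ge2$, define by functional calculus
\[
Q_K=\min\{Q,K\},\qquad b=\tau(Q-Q_K),\qquad \Delta=Q_K-(1-b)\Id ,
\]
and put
\[
z=\tau(Y\Delta)/y,\qquad V=|\Delta|_Y^2+b .
\]
Then $0\le b\le1$, $\tau(\Delta)=0$, $\overline{\E}z=0$ and $|z|\le\|\Delta\|_{op}\le K$.
Moreover,
\begin{equation}\label{compare}
D/2\le\|\Delta\|^2+b\le3KD,\qquad \mu\le z+2db .
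\end{equation}
The last bound follows from $\mu=z-b+\tau(Y(Q-Q_K))/y$. For the others, note that
$\|Q_K-\Id\|^2=\|\Delta\|^2+b^2$. Writing $\phi(s)=(s-1)^2/(s+1)$ and $s_K=\min\{s,K\}$,
apply to the eigenvalues of $Q$ the inequalities
\[
\phi(s)\le(s_K-1)^2+(s-s_K),\qquad (s_K-1)^2\le(K+1)\phi(s),\qquad s-s_K\le3\phi(s).
\]

\begin{lemma}\label{lem_det}
Suppose $K\ge2/y^2$, and put $s=1+z-\xi$. Then $s\ge0$ and
\begin{align}
V&\le10Ks+3(\xi-1)^2,\label{det1}\\
\xi&\le1+z+z^2-V/(19K).\label{det2}
\end{align}
\end{lemma}

\begin{IEEEproof}
Let $E=\max\{1,Q/K\}^{1/2}\succeq\Id$, so that $Q^{1/2}=EQ_K^{1/2}$. Since
$\Id+EXE\preceq E(\Id+X)E$, we have for every $x>0$
\[
\mathcal{I}(Q,x\Id)\le\mathcal{I}(Q_K,x\Id)+\tau\log E^2\le\mathcal{I}(Q_K,x\Id)+b/K .
\]
Apply (\ref{factor}) with $Q'=Q_K$. As $\xi\le1/y\le K$, the matrix inside the logarithm
has its eigenvalues in $(0,K/\xi]$, where $K/\xi\ge1$. By (\ref{logineq}),
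\[
-\frac bK\le\frac{\tau(YQ_K)}{\xi}-y-\frac{|Q_K-\xi\Id|_Y^2}{2K\xi}.
\]
Multiply by $\xi/y$. We have $\tau(YQ_K)/y=1-b+z$, $\xi/(Ky)\le1/2$ and $y\le1$. Hence
\[
s\ge\frac b2+\frac{|Q_K-\xi\Id|_Y^2}{2K}.
\]
Now $\Delta=(Q_K-\xi\Id)+(\xi-1)\Id+b\Id$, so
\[
V\le3\big(2Ks+(\xi-1)^2+b^2\big)+b .
\]
Since $b^2\le b\le2s$ and $K\ge2$, this gives (\ref{det1}). Finally, $s\le1+K$ and
$(\xi-1)^2\le2z^2+2s^2$. Thus $V\le19Ks+6z^2$, which implies (\ref{det2}).
\end{IEEEproof}

\subsection{Concentration}

We use Gaussian concentration \cite{ledoux}: a $\Lambda$-Lipschitz function of $g$ differs
from its mean by more than $x$ with probability at most $2e^{-x^2/\Lambda^2}$.

\begin{lemma}\label{lem_conc}
There is $t_0$, independent of $Q$, with $|t_0|\le C$ and
\begin{equation}\label{conc}
\Pr\{|\eta+a-t_0|>x\}+\Pr\{|a-t_0|>x\}\le Ce^{-cdx^2},\qquad0<x\le1 .
\end{equation}
There is also $y_0\in(0,1)$, depending only on $B$, such that for $K=2/y_0^2$ the event
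\[
\mathcal{A}=\big\{\,y\ge y_0,\quad|z|\le v\sqrt D,\quad V\ge cD-v\sqrt D\,\big\}
\]
has probability at least $1-\delta$.
\end{lemma}

\begin{IEEEproof}
Each $H_m$ has independent $\mathcal{CN}(0,1/n_t)$ entries. With $\gamma=n_r/n_t$, the mean
spectral distribution of $H^*H$ has first moment $\gamma$ and second moment
$\gamma(1+\gamma)$. By the Paley--Zygmund inequality it gives mass at least $c$ to
$[\gamma/2,\infty)$. So $F(t)=\E\,\mathcal{I}(\Id,e^t\Id)$ satisfies
\[
c\log(1+ce^{-t})\le F(t)\le\gamma e^{-t}.
\]
Define $t_0$ by $F(t_0)=R$. Then $|t_0|\le C$, and
$-F'(t)=\E\,\tau(Y(e^t))\ge c$ for $|t-t_0|\le1$.

Differentiating in $H$ and using $\|H(x\Id+H^*H)^{-1}\|_{op}\le1/(2\sqrt x)$ shows that
$\mathcal{I}(\Id,x\Id)$ and $Y(x)$ are $x^{-1/2}$-Lipschitz for the norm $\|\cdot\|$. By
(\ref{norms}) they are $C/\sqrt d$-Lipschitz in $g$ when $|\log x-t_0|\le1$. Concentration
of $\mathcal{I}(\Id,e^{t_0\pm x}\Id)$ bounds the first term of (\ref{conc}). The tail bound
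for $\eta$ then bounds the second.

Let $Y_*=Y(e^{t_0})$, and let $2y_0$ be the above lower bound for $\E\,\tau(Y_*)$. On
$0\preceq X\preceq\Id$ the functions
\[
\tau(X),\qquad\tau(X\Delta),\qquad\tau(X\Delta X\Delta)+b
\]
have Lipschitz constants $1$, $\|\Delta\|$ and $2K\|\Delta\|$. By (\ref{compare}),
$\|\Delta\|\le C\sqrt D$. By Lemma~\ref{lem_sym} and (\ref{compare}), their means at
$X=Y_*$ are at least $2y_0$, equal to zero, and at least $cD$, respectively. Also
$\|Y-Y_*\|\le|\eta+a-t_0|$.

Fix a small constant $c'>0$. Outside an event of probability $Ce^{-cdv^2}\le\delta$, the
three values at $X=Y$ differ from these means by at most $c'v$, $c'v\sqrt D$ and
$c'v\sqrt D$. Taking $c'\le y_0$ gives $\mathcal{A}$.
\end{IEEEproof}

\subsection{Completion of the Proof}

The bounds on $O(t_0\pm r)$ follow from (\ref{conc}). We prove (\ref{mainest}) in four
steps.

\emph{Step 1: an estimate for all $t$.} We show that
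\begin{equation}\label{bulk}
O_Q(t)-O(t)\ge D\,\big[c\,f(t)/d-\delta\big].
\end{equation}
Use $K=2/y_0^2$, so that Lemma~\ref{lem_det} applies on $\mathcal{A}$.

Suppose first that $D\ge d^{-3/4}$. Then $v\sqrt D\le d^{-0.075}D$, and (\ref{det2}) gives
$\xi\le1-cD\le e^{-D/d}$ on $\mathcal{A}$. By (\ref{diff}),
\[
O_Q(t)-O(t)\ge\E\big[\Phi(u+D/d)-\Phi(u)\big]-\Pr(\mathcal{A}^c).
\]
Lemma~\ref{lem_rad}(ii) and $1\le d^{3/4}D$ now give (\ref{bulk}).

Suppose next that $D<d^{-3/4}$, and put $\zeta=z+z^2-V/(19K)$. By (\ref{compare}),
$V\le CD$. On $\mathcal{A}$ we therefore have
\[
\xi\le1+\zeta,\qquad|\zeta|\le Cd^{-3/4},\qquad\zeta^2\le Cd^{-3/4}D,\qquad z^2\le v^2D .
\]
Taylor's formula, (\ref{psider}) and Lemma~\ref{lem_rad}(ii) give, on $\mathcal{A}$,
\begin{equation}\label{taylor}
\psi_u(\xi)-\Phi(u)\ge q(u)\Big[-z+\frac V{19K}-Cd^{-0.2}D\Big]-\delta D .
\end{equation}
Off $\mathcal{A}$, apply Lemma~\ref{lem_rad}(i) at $x=1+\mu$, together with (\ref{linear})
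and (\ref{compare}). This gives (\ref{taylor}) with an extra error of at most $Cd^3D$,
whose contribution to the expectation is at most $\delta D$.

By Lemma~\ref{lem_sym}, $\E[q(u)z]=0$ and
\[
\E[q(u)V]\ge\E\big[q(u)(y^2\|\Delta\|^2/2+b)\big]\ge cD\,(f(t)-\delta).
\]
Taking expectations in (\ref{taylor}) proves (\ref{bulk}).

\emph{Step 2: $|t-t_0|\le r$.} By (\ref{conc}),
\[
f(t)\ge\Pr\{|a-t_0|\le r\}\min_{|x|\le2r}q(x)\ge e^{-Cd^{0.06}} .
\]
This dominates the error $\delta$ in (\ref{bulk}), and (\ref{mainest}) follows.

\emph{Step 3: $t<t_0-r$.} Here $f(t)$ can be arbitrarily small, so we need a relative
estimate. The concavity of $\log O$ and (\ref{conc}) give
\[
\frac{f(t)}{O(t)}\ge\frac{\log O(t_0+r)-\log O(t_0-r)}{2r}\ge cdr=cd^{0.53}.
\]
In particular $O(t)\le f(t)$, and by concavity again
$O(t-u_1)\le O(t)e^{-cd^{0.04}}$. If $u>-u_1$ and $\eta\le-2u_1$, then $\eta+a<t-u_1$. These
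two events are independent, and
$\Pr\{\eta\le-2u_1\}\ge u_1q(-3u_1)\ge e^{-Cd^{0.02}}$. Hence
\begin{equation}\label{rare}
\Pr\{u>-u_1\}\le e^{-cd^{0.04}}f(t).
\end{equation}

Now take $K=8d^2$. By (\ref{apriori}), Lemma~\ref{lem_det} applies almost surely. On
$\{u\le-u_1\}$, Lemma~\ref{lem_rad}(iii) and (\ref{det1}) give
\[
\psi_u(\xi)-\Phi(u)\ge q(u)\Big[-z+s+\frac{(\xi-1)^2}{4d}\Big]
\ge q(u)\Big[-z+\frac V{10K}\Big].
\]
By Lemma~\ref{lem_sym}, (\ref{apriori}) and (\ref{compare}), the average $\overline{\E}$ of
the right side is at least $cd^{-4}Dq(u)$. On $\{u>-u_1\}$, Lemma~\ref{lem_rad}(i) and
(\ref{linear}) give $\overline{\E}\,\psi_u(\xi)-\Phi(u)\ge-Cd^3D$. Therefore
\[
O_Q(t)-O(t)\ge cd^{-4}Df(t)-Cd^3D\Pr\{u>-u_1\}.
\]
By (\ref{rare}), this is at least $d^{-5}Df(t)$.

\emph{Step 4: $t>t_0+r$.} Let $t_1=1+\log(2dB^3)$. If $t\le t_1$, then
$e^{-2(t-t_0)}\ge cd^{-2}$, and (\ref{bulk}) implies (\ref{mainest}).

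If $t>t_1$, then $u\ge t-3\log B\ge1+\log(2d)$ by (\ref{apriori}). Expand $\psi_u(1+\mu)$
about $1$, and use (\ref{linear}) and Lemma~\ref{lem_rad}(iv). This gives
\[
O_Q(t)-O(t)\ge-D\,e^{-cd}e^{-2t},\qquad f(t)\le e^{-cd}e^{-2t}.
\]
Since $|t_0|\le C$, these bounds imply (\ref{mainest}). No constant in the argument depends
on $M$, $Q$ or $t$. \hfill$\blacksquare$

\section{Proof of Proposition \ref{prop_ex}}\label{app_ex}

Take $Q=\operatorname{diag}(1+\kappa,1-\kappa)$ with $0<\kappa<1$. As $R\to0$, the variable
$R\,W(Q,g)$ tends to the quadratic form $\tau(QH^*H)$. Its eigenvalues $\nu_1>\nu_2$ satisfy
$\nu_1+\nu_2=1$ and $\nu_1\nu_2=(1-\kappa^2)\rho_1\rho_2$. Choose $\kappa$ so small that
\begin{equation}\label{ratio}
1<\frac{\log(\nu_1/\nu_2)}{\log(\rho_1/\rho_2)}<2 .
\end{equation}
Let $X_\nu=\nu_1E_1+\nu_2E_2$, where $E_1,E_2$ are independent unit exponentials, and
define $X_\rho$ in the same way. These are the limits in law of $R\,W(Q,g)$ and
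$R\,W(\Id,g)$.

Suppose that suitable variables $T$ exist along a sequence $R\to0$. Their laws are tight.
A limit $T$, taken independent of $X_\rho$, satisfies $\E T\le1$, and $TX_\rho$ is
stochastically at least $X_\nu$. Since $\E X_\nu=\E X_\rho=1$, the variables $TX_\rho$ and
$X_\nu$ have the same law. In particular $T>0$ almost surely.

For $\operatorname{Re}s>0$ we have
$\E X_\rho^{s-1}=\Gamma(s)(\rho_1^s-\rho_2^s)/(\rho_1-\rho_2)$. Hence
\[
\E T^{s-1}=\frac{\rho_1-\rho_2}{\nu_1-\nu_2}\cdot
\frac{\nu_1^s-\nu_2^s}{\rho_1^s-\rho_2^s}.
\]
This stays bounded as real $s\downarrow0$. Because
$|\E T^{s-1}|\le\E T^{\operatorname{Re}s-1}$, it must also stay bounded as
$s\to2\pi i/\log(\rho_1/\rho_2)$ from the right. At that point the denominator vanishes,
and by (\ref{ratio}) the numerator does not. This is a contradiction.
\hfill$\blacksquare$

\end{document}
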